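# Multiclass Kernel Classification Without a Calibration Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin-vector loss of Zou, Zhu and Hastie, which also underlies angle-based classification, is Fisher-consistent in the interior of the probability simplex but has no calibration function. This rules out a proof technique, and leaves open whether classifiers trained with the loss actually fail. In this paper we answer this question for regularized classifiers with a fixed universal kernel.

With three or more classes, no non-diagonal kernel gives universal consistency. For noise-free problems with separated classes, the answer depends on the kernel. The method succeeds for every number of classes and every vanishing regularization sequence if and only if the kernel obeys the complete maximum principle of potential theory and the loss has a light tail.

As case studies, we show that the Laplace kernel succeeds on the line, while every radial kernel that vanishes at infinity fails in dimension two and above, already with three classes. With $K$ classes the accuracy can be $O(1/K)$ on a problem with zero Bayes risk, for all large samples and all values of the regularization parameter.

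## 1 Introduction

The usual analysis of a classifier trained with a convex surrogate loss has two steps. One first shows that the excess surrogate risk is small, and then applies a *calibration function* to bound the excess misclassification probability (Bartlett et al., 2006; Steinwart, 2007). Ávila Pires and Szepesvári (2016) derive such functions for many multiclass losses. Their conclusion singles out an exception, the margin-vector loss $L^{\mathrm{ZZH}}$ of Zou et al. (2008). It is calibrated when all conditional class probabilities are positive, yet its maximum calibration function is zero.

This loss is in wide use. It is the objective behind multiclass AdaBoost (Zhu et al., 2009), angle-based classification (Zhang and Liu, 2014) and multicategory kernel distance weighted discrimination (Wang and Zou, 2019). A calibration function must cover all score functions, whereas an algorithm outputs very particular ones. It is therefore natural to ask whether the missing calibration function is a defect of the classifier or only of its analysis.

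Our goal is to answer this question for kernel machines. We show that they are not universally consistent (Theorem 4.1), and our main contribution is a necessary and sufficient condition for them to learn separated classes (Theorem 4.2). The condition on the kernel is that interpolation always takes a sub-convex combination of the interpolated values. Universality of the kernel, which suffices in the binary case, is not enough.

The main tool for the negative results is an inequality that keeps the direction of the whole regularization path close to a Parzen-window score (Lemma 4.5). It produces distributions on which all losses in the family and all regularization parameters fail simultaneously, so validating these choices cannot help.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 contains the general analysis, which Section 5 applies to specific kernels and losses. Section 6 discusses limitations, and Appendix A contains the remaining proofs.

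## 2 Preliminaries

**Problem definition.** Let $\mathcal X$ be a compact metric space, let $\mathcal Z=\mathcal X\times\{1,\dots,K\}$, and let $(X,Y)\sim P$. The risk of a classifier $g$ is $R(g)=\mathbb P\{g(X)\ne Y\}$, and its excess risk is $R(g)-\inf_{g'}R(g')$. We write $P_n$ for the empirical distribution of the first $n$ terms of an i.i.d. sequence drawn from $P$. Scores are turned into classes by the maximum selector $f(s)=\operatorname{argmax}_j s_j$. None of our results depends on how ties are broken.

A compact set $C\subset\mathcal Z$ is *separated* if no $x$ appears in it with two labels. A distribution is separated if its support is. Its classes then lie at a positive distance from one another, and its Bayes risk is zero.

**The surrogate loss.** On $\mathcal S_0=\{s\in\mathbb R^K:\sum_j s_j=0\}$, the margin-vector loss is
$$L^{\mathrm{ZZH}}(s,y)=\varphi(-s_y).$$
We call $\varphi$ *admissible* if it is convex, lower-bounded, non-decreasing and differentiable, with $\varphi'(0)>0$. Examples are $e^t$, $\ln(1+e^t)$ and $(1+t)_+^2$. We write $w(t)=\varphi'(-t)$. This function is continuous, non-negative and non-increasing, with $w(0)>0$.

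**Kernel machines.** Let $k$ be a continuous kernel with reproducing kernel Hilbert space $H$, and let $k_x=k(x,\cdot)$. We assume throughout that $k$ is *universal*, meaning that $H$ is dense in the continuous functions on $\mathcal X$. In particular, Gram matrices of distinct points are invertible. We scale $k$ so that $k(x,x)\le1$.

The space of score functions is $\mathcal H=\{h\in H^K:\sum_jh_j=0\}$, with $\|h\|^2=\sum_j\|h_j\|^2$. For $z=(x,y)$ define
$$\Phi(z)=k_x\,(e_y-\mathbf 1/K)\in\mathcal H,\qquad h[z]=h_y(x)=\langle h,\Phi(z)\rangle .$$
Then $\Phi$ is continuous, $\|\Phi(z)\|\le 1$, and
$$|h_i(x)-h_j(x)|\le\sqrt2\,\|h\|. \tag{2.1}$$

Given a distribution $Q$ and $\lambda>0$, let $h_{Q,\lambda}$ be the unique minimizer over $\mathcal H$ of
$$\int\varphi(-h[z])\,dQ(z)+\frac\lambda2\|h\|^2 .$$
It is characterized by
$$\lambda h=\int w(h[z])\,\Phi(z)\,dQ(z). \tag{2.2}$$
The *kernel machine* outputs $f\circ h_{P_n,\lambda}$. Rescaling $k$, or parametrizing $\mathcal S_0$ by simplex coding as in angle-based classification, only rescales $\lambda$.

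Our negative results use the following strong notion of failure.

**Definition 2.1.** A distribution $P$ *defeats $k$ by $c>0$* if, almost surely, for all sufficiently large $n$, the excess risk of $f\circ h_{P_n,\lambda}$ is at least $c$ simultaneously for all admissible $\varphi$ and all $\lambda>0$. It *defeats $k$* if this holds for some $c>0$.

## 3 The margin-vector toolset

### 3.1 Calibration

When $K=2$, $L^{\mathrm{ZZH}}$ is an ordinary margin loss. It has a calibration function (Bartlett et al., 2006), and the kernel machine is universally consistent if $\lambda_n\to0$ slowly enough (Steinwart, 2005). For larger $K$, the loss is justified by the following result. Positivity of $p$ is implicit in the original statement.

**Theorem 3.1** (Zou et al., 2008). *Let $\varphi\ge0$ be twice differentiable, with $\varphi'(0)>0$ and $\varphi''>0$. Let $p$ be a probability vector with positive entries and a unique largest entry. Then $\sum_jp_j\varphi(-s_j)$ has a unique minimizer $s^*$ in $\mathcal S_0$, and $f(s^*)=f(p)$.*

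Tewari and Bartlett (2007) show that the loss is not calibrated in general, and Ávila Pires and Szepesvári (2016) note that its maximum calibration function $\delta_{\max}$ vanishes. To see this, take $p=e_1$ and $s=(t,t+1,-2t-1,0,\dots,0)$. As $t\to\infty$ the excess surrogate risk tends to zero, while the prediction is always wrong.

The boundary of the simplex causes difficulties for other losses too (Wang and Scott, 2023). Doğan et al. (2016) compare support vector machines that constrain only the score of the true class with other multiclass formulations. The more recent $\mathcal H$-consistency bounds (Awasthi et al., 2022; Mao et al., 2024) again concern all members of a hypothesis class, so they do not single out the regularized minimizer.

The closest negative result about an algorithm that we know is due to Mukherjee and Schapire (2013). They show that the weak-learning condition of multiclass AdaBoost can hold even though no vote of the base classifiers fits the data. In our setting the hypothesis class can fit every separated distribution, and the question is whether the machine selects such a fit.

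### 3.2 Hard-margin scores

Call a non-empty compact set $C\subset\mathcal Z$ *feasible* if some $h\in\mathcal H$ has $h[z]>0$ on $C$. By universality, separated sets are feasible. So are finite sets in which no point carries all $K$ labels.

For a finite measure $Q$ on $\mathcal Z$, let $m_Q=\int\Phi\,dQ$. Its coordinates are
$$m_{Q,j}(x)=\int k(x,x')\Big(\mathbb I\{y'=j\}-\frac1K\Big)\,dQ(x',y'), \tag{3.1}$$
so $f\circ m_Q$ is the Parzen-window classifier. The next lemma is the usual nearest-point description of a maximum-margin solution (Bennett and Bredensteiner, 2000). Its short proof is in Appendix A.

**Lemma 3.2.** *If $C$ is feasible, some distribution $Q_C$ minimizes $\|m_Q\|$ among the distributions on $C$, and the minimum is positive. The score function $u_C=m_{Q_C}/\|m_{Q_C}\|^2$ satisfies $u_C[z]\ge1$ on $C$, with equality on $\operatorname{supp}Q_C$. If $h\in\mathcal H$ satisfies $h[z]\ge1$ on $C$, then*
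$$\|h-u_C\|^2\le\|h\|^2-\|u_C\|^2. \tag{3.2}$$

When $K=2$, a positive margin $u_C[z]$ implies that $z$ is classified correctly. When $K\geq 3$, another coordinate may be larger still.

## 4 Reducing consistency to a maximum principle

We first state the two general results, and then introduce the conditions and lemmas behind them. The first result shows that label noise at a single point is enough to make the machine fail. Its proof is a direct calculation, given in Appendix A.

**Theorem 4.1.** *Let $K\ge3$, and assume that $k(x,x')\ne0$ for some $x\ne x'$. Then $k$ is defeated by a distribution on $\{x,x'\}\times\{1,\dots,K\}$ in which every class has positive probability.*

By continuity and compactness, such a pair exists whenever $\mathcal X$ is infinite. One may still hope that the machine solves problems with separated classes. Our main result determines when it does.

**Theorem 4.2.** *Assume that $\mathcal X$ has no isolated points and that $\varphi$ is admissible. The following are equivalent.*

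*(a) For every $K\ge2$, every separated $P$ and every positive sequence $\lambda_n\to0$, we have $R(f\circ h_{P_n,\lambda_n})\to0$ in probability.*

*(b) The kernel satisfies Condition 1 and $\varphi$ satisfies Condition 2.*

*Under (b), the risk in (a) is almost surely zero for all large $n$. If Condition 1 fails, then for every sufficiently large $K$ some separated distribution defeats $k$.*

For a finite set $F\subset\mathcal X$, let $\Pi_F$ be the orthogonal projection onto $H_F=\operatorname{span}\{k_a:a\in F\}$, and write $\Pi_Fk_x=\sum_{a\in F}\ell_F(x,a)k_a$. These coefficients are the kernel interpolation weights:
$$(\Pi_F\psi)(x)=\sum_{a\in F}\ell_F(x,a)\,\psi(a)\qquad(\psi\in H). \tag{4.1}$$

**Condition 1** (Maximum principle). For every finite $F\subset\mathcal X$ and every $x\in\mathcal X$, the weights $\ell_F(x,a)$, $a\in F$, are non-negative and sum to at most one.

This is the finite form of the complete maximum principle, which is associated with Green functions of symmetric Markov processes (Beurling and Deny, 1959; Dellacherie et al., 2014). For such a kernel, $\ell_F(x,\cdot)$ is the hitting distribution of $F$ from $x$. We will only use the definition.

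**Condition 2** (Light tail). For all $c\in(0,1)$ and $\eta>0$, we have $w(t)\le\eta\,w(ct)$ for all sufficiently large $t$.

Condition 2 holds for the exponential, logistic and squared hinge functions. It is a version, for the derivative, of the margin-maximization condition of Rosset et al. (2003).

### 4.1 Sufficiency

Under Condition 1, no coordinate of a hard-margin score can exceed the margin. The proof uses the classical device of the Green function of the complement of a set.

**Lemma 4.3.** *Assume Condition 1, let $C$ be feasible, and let $u=u_C$.*

*(i) We have $u_j(x)\le1$ for all $j$ and all $x\in\mathcal X$. In particular, $u[z]=1$ on $C$.*

*(ii) If $C$ is separated, there is $c>0$ such that $u_j(x)\le1-c$ whenever $(x,y)\in C$ and $j\ne y$.*

*Proof.* By Lemma 3.2, $u=m_\mu$ for a positive multiple $\mu$ of $Q_C$. Let $\mu_j=\mu(\cdot\times\{j\})$, $\bar\mu=\frac1K\sum_j\mu_j$, $S_j=\operatorname{supp}\mu_j$ and $S=\bigcup_jS_j$. Then $u_j=1$ on $S_j$, and
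$$\langle u_j,\psi\rangle=\int\psi\,d\mu_j-\int\psi\,d\bar\mu\qquad(\psi\in H). \tag{4.2}$$

Fix $j$ and $x$. Take increasing finite sets $F_n\subset S_j$ with dense union (empty if $S_j$ is empty), and let $g_n=k_x-\Pi_{F_n}k_x$. This function belongs to $H_{F_n\cup\{x\}}$, vanishes on $F_n$, and satisfies $g_n(x)=\|g_n\|^2$. By (4.1) and Condition 1,
$$g_n=\|g_n\|^2\,\ell_{F_n\cup\{x\}}(\cdot,x)\ge0 .$$
The sequence $g_n$ converges in $H$ to the component $g$ of $k_x$ orthogonal to $\{k_a:a\in S_j\}$. Hence $g\ge0$, $g=0$ on $S_j$, and $g(x)=\|g\|^2$. Moreover,
$$\langle u_j,g_n\rangle=u_j(x)-\sum_{a\in F_n}\ell_{F_n}(x,a)\ge u_j(x)-1 .$$
Passing to the limit and using (4.2), we obtain
$$u_j(x)\le1-\int g\,d\bar\mu, \tag{4.3}$$
which proves (i).

Now suppose that $x\in S\setminus S_j$. By universality, some $\psi\in H$ has $\psi(x)\ge1$ and $\psi\le0$ on $S_j$. Since the weights are non-negative, $\langle\psi,g_n\rangle\ge1$ for all $n$. Thus $g\ne0$, and so $g(x)>0$. As $g$ is continuous and $x\in\operatorname{supp}\bar\mu$, (4.3) gives $u_j(x)<1$.

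If $C$ is separated, the sets $S_j$ are disjoint, so $u_i+u_j<2$ on $S$ for all $i\ne j$. By compactness, $u_i+u_j\le2-c$ on $S$ for some $c\in(0,1)$. By (4.2), $u_i+u_j$ lies in the closed span of $\{k_a:a\in S\}$. It is therefore a limit of its projections $\Pi_F(u_i+u_j)$ with finite $F\subset S$. By (4.1) and Condition 1, these projections are at most $2-c$ everywhere. Hence $u_i+u_j\le2-c$ on $\mathcal X$, and (ii) follows because $u_y(x)=1$ for $(x,y)\in C$. ∎

Part (i) puts every point of $C$ exactly on the margin. In binary classification this is known as support vector proliferation (Hsu et al., 2021). Here it is what makes the predictions correct.

The next lemma extends the margin-maximization theorem of Rosset et al. (2003) to a growing sample. It is proved in Appendix A.

**Lemma 4.4.** *Assume Condition 2, and let $C=\operatorname{supp}P$ be feasible. Let $Q_n$ be distributions on $C$ that converge weakly to $P$, and let $\lambda_n\to0$. Then $h_{Q_n,\lambda_n}/\|h_{Q_n,\lambda_n}\|\to u_C/\|u_C\|$ uniformly on $\mathcal X$.*

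### 4.2 Necessity

To handle all $\varphi$ and $\lambda$ at once, we compare the machine with the Parzen-window score. Since $\|m_Q\|^2=\int m_Q[z]\,dQ(z)$, the quantity
$$\Gamma(Q)=\|m_Q\|^2-\min_{z\in\operatorname{supp}Q}m_Q[z]$$
is the average margin of $m_Q$ minus its smallest margin. We say that $Q$ *traps* the pair $(x,y)$ if
$$\max_j m_{Q,j}(x)-m_{Q,y}(x)>\sqrt{2\Gamma(Q)}.$$

**Lemma 4.5.** *If $\Gamma(Q)<\|m_Q\|^2$, then for every admissible $\varphi$ and every $\lambda>0$ there is $c>0$ with*
$$\|c\,h_{Q,\lambda}-m_Q\|^2\le\Gamma(Q).$$
*Consequently, for any $Q$, the classifier $f\circ h_{Q,\lambda}$ errs on every pair that $Q$ traps.*

*Proof.* Write $h=h_{Q,\lambda}$, $m=m_Q$, $\Gamma=\Gamma(Q)$ and $a=\int w(h[z])\,dQ$. Since $w(0)m\neq0$, (2.2) shows that $h\ne0$. The function $w$ is non-increasing, so (2.2) and Chebyshev's association inequality give
$$\lambda\|h\|^2=\int w(h[z])\,h[z]\,dQ\le a\int h[z]\,dQ=a\langle h,m\rangle .$$
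In particular, $\langle h,m\rangle>0$. Using (2.2) again,
$$\lambda\langle h,m\rangle=\int w(h[z])\,m[z]\,dQ\ge a\,(\|m\|^2-\Gamma).$$
Together these inequalities give $\langle h,m\rangle^2\ge\|h\|^2(\|m\|^2-\Gamma)$. This is the first claim, with $c=\langle h,m\rangle/\|h\|^2$.

If $Q$ traps $(x,y)$, then $\Gamma<\|m\|^2$ by (2.1). Applying (2.1) to $ch-m$ now shows that $h_j(x)>h_y(x)$ for some $j$. ∎

Trapping is a strict inequality, so it survives sampling and small displacements of the points. We may therefore put several labels at one point when constructing examples.

**Lemma 4.6.** *Assume that $\mathcal X$ has no isolated points. If a finitely supported $Q$ traps a non-empty set $T$ of its atoms, then some separated $P$ with the same class probabilities defeats $k$ by $Q(T)$. If $\mathcal X$ is a Euclidean ball, $X$ can be given a smooth density.*

*Proof.* Write $Q=\sum_iq_i\delta_{(x_i,y_i)}$ with all $q_i>0$. Given $r>0$, choose disjoint non-empty compact sets $B_i$ contained in the $r$-neighborhoods of the points $x_i$. We take singletons in general, and small balls in the Euclidean case. Let $Z_i=B_i\times\{y_i\}$.

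Consider the distributions $Q'$ on $\bigcup_iZ_i$ with $|Q'(Z_i)-q_i|\le r$ for all $i$. Since $\Phi$ is uniformly continuous, $m_{Q'}\to m_Q$ and $\Gamma(Q')\to\Gamma(Q)$ as $r\to0$, uniformly over these $Q'$. So for small $r$, every such $Q'$ traps every point of each $Z_i$ with $(x_i,y_i)\in T$.

Let $P$ spread mass $q_i$ over $Z_i$ in any way. Then $P$ is separated, and by the law of large numbers $P_n$ is almost surely one of the distributions $Q'$ for all large $n$. Lemma 4.5 completes the proof. ∎

For a distribution $\sigma$ on $\mathcal X$, let $U^\sigma=\int k_x\,d\sigma(x)$ be its potential. A finitely supported $\sigma$ *overshoots* if $U^\sigma$ equals a constant $E$ on $\operatorname{supp}\sigma$ and exceeds $E$ at some point $x_0$. Necessarily $E=\|U^\sigma\|^2>0$.

**Lemma 4.7.** *Assume that $\mathcal X$ has no isolated points and that some $\sigma$ overshoots. For every $\eta\in(0,1)$ and all sufficiently large $K$, some separated distribution defeats $k$ by $1-\eta$.*

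*Proof.* Let $\nu=k(x_0,x_0)$. For an integer $M\geq1$ define
$$Q=\frac1Z\Big(\frac1E\,\sigma\otimes\delta_1+\frac1\nu\sum_{j=2}^{M+1}\delta_{(x_0,j)}\Big),\qquad Z=\frac1E+\frac M\nu .$$
Fix $M$ so that the atoms at $x_0$ have total mass at least $1-\eta$, and let $K\to\infty$. By (3.1), $Zm_Q[z]=1+O(1/K)$ on $\operatorname{supp}Q$, so $\Gamma(Q)\to0$. On the other hand, for $2\le j\le M+1$,
$$Z\big(m_{Q,1}(x_0)-m_{Q,j}(x_0)\big)=U^\sigma(x_0)/E-1>0,$$
independently of $K$. Hence $Q$ traps all its atoms at $x_0$ when $K$ is large, and Lemma 4.6 applies. ∎

**Lemma 4.8.** *Assume that $\mathcal X$ has no isolated points and that Condition 1 fails. For all sufficiently large $K$, some separated distribution defeats $k$.*

*Proof.* Choose a pair $(F,x_0)$ violating Condition 1 with $|F|$ minimal. Then $x_0\notin F$. Write $\ell_a=\ell_F(x_0,a)$ and $\Lambda=\sum_a\ell_a$.

By minimality, the restriction of $k$ to $F$ satisfies Condition 1. If $C'\subset F\times\{1,\dots,K\}$ is feasible, then $Q_{C'}$ and the values of $u_{C'}$ on $F$ can be computed from this restriction alone. Lemma 4.3(i), applied on the space $F$, therefore gives
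$$u_{C'}[z]=1\quad\text{for all }z\in C'. \tag{4.4}$$
The coordinates of $u_{C'}$ lie in $H_F$, so (4.1) gives $u_{C'}(x_0)=\sum_a\ell_au_{C'}(a)$.

*Case 1: $\Lambda>1$.* Take $C'=F\times\{1\}$, and let $\sigma$ be the marginal of $Q_{C'}$ on $\mathcal X$. The first coordinate of $u_{C'}$ is a positive multiple of $U^\sigma$. It equals $1$ on $F$ and $\Lambda$ at $x_0$. Thus $\sigma$ overshoots, and Lemma 4.7 applies.

*Case 2: the set $N=\{a:\ell_a<0\}$ is non-empty.* Let $K\ge3$. Form $C'$ by giving each point of $N$ all labels except $1$, and each point of $F\setminus N$ all labels except $3$. Write $u'=u_{C'}$. By (4.4) and the sum-to-zero constraint, at each point of $F$ the missing label has score $1-K$ and all other labels have score $1$. Hence
$$u'_2(x_0)=\Lambda,\qquad u'_1(x_0)=\Lambda+K\sum_{a\in N}|\ell_a| .$$

Let $C=C'\cup\{(x_0,2)\}$ and $u=u_C$. Choose $\chi\in H$, independently of $K$, with $\chi=0$ on $F$ and $\chi(x_0)=1$. The score function $u'+|1-\Lambda|\,\chi\,(e_2-e_1)$ has margin at least one on $C$, and its two summands are orthogonal. Applying (3.2) first to $C'$ and then to $C$,
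$$\|u-u'\|^2\le\|u\|^2-\|u'\|^2\le2(1-\Lambda)^2\|\chi\|^2 .$$
By (2.1),
$$u_1(x_0)-u_2(x_0)\ge K\sum_{a\in N}|\ell_a|-2|1-\Lambda|\,\|\chi\|,$$
which is positive for all large $K$.

Fix such a $K$, and let $Q=(1-\eta)Q_C+\eta\delta_{(x_0,2)}$. As $\eta\downarrow0$, $m_Q$ tends to $m_{Q_C}$, a positive multiple of $u$. Moreover, $\Gamma(Q)\le\|m_Q\|^2-\min_{z\in C}m_Q[z]$, which tends to zero by Lemma 3.2. So $Q$ traps $(x_0,2)$ for small $\eta$, and Lemma 4.6 applies. ∎

The last ingredient shows that a heavy tail causes failure whatever the kernel. It is proved in Appendix A.

**Lemma 4.9.** *Assume that $\mathcal X$ has no isolated points. Fix $K\ge3$, $c\in(0,1)$ and $D\ge1$. There are a separated $P$ and constants $b,\eta>0$ such that, almost surely, the following holds for all large $n$. Whenever $t>0$ and $0<w(ct)\le Dw(t)$, the choice $\lambda=b\,w(t)/t$ gives $R(f\circ h_{P_n,\lambda})\ge\eta$.*

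*Proof of Theorem 4.2.* Assume (b), and let $P$ be separated with support $C$. Almost surely, $P_n$ is supported in $C$ and converges weakly to $P$. By Lemma 4.3, $u_C$ classifies $C$ correctly with a uniform gap between the largest two coordinates. By Lemma 4.4, $f\circ h_{P_n,\lambda_n}$ is then correct on all of $C$ for large $n$.

If Condition 1 fails, Lemma 4.8 contradicts (a) and gives the last claim of the theorem. If Condition 2 fails, there are $c\in(0,1)$, $D\geq1$ and $t_n\to\infty$ with $0<w(ct_n)\le Dw(t_n)$. Lemma 4.9 then contradicts (a) for $\lambda_n=b\,w(t_n)/t_n\to0$. ∎

## 5 Case studies

We now apply the analysis to kernels on the line, to radial kernels in higher dimensions, and to a loss with a polynomial tail.

### 5.1 Kernels on the line

Let $\mathcal X$ be a non-degenerate compact interval. The Laplace kernel $e^{-|x-x'|}$ and the Gaussian kernel $e^{-(x-x')^2}$ are both universal on $\mathcal X$, but they behave in opposite ways. The interpolation weights of the former are well known (see, e.g., Song et al., 2013).

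**Theorem 5.1.** *With the Laplace kernel and the exponential, logistic or squared hinge function, statement (a) of Theorem 4.2 holds. For every $\eta\in(0,1)$ and all large $K$, some separated distribution defeats the Gaussian kernel by $1-\eta$.*

*Proof.* For the Laplace kernel we verify Condition 1. Let $x$ lie between consecutive points $a<b$ of $F$. For every $a'\in F$,
$$k(x,a')=\frac{\sinh(b-x)}{\sinh(b-a)}\,k(a,a')+\frac{\sinh(x-a)}{\sinh(b-a)}\,k(b,a'),$$
because both sides solve $\psi''=\psi$ in $x\in(a,b)$ with the same boundary values. These two coefficients are therefore the only non-zero weights. They are non-negative, and they sum to at most one because $\sinh$ is superadditive on $[0,\infty)$. If $x$ lies outside the convex hull of $F$, the only non-zero weight is $e^{-|x-a|}$, at the nearest $a\in F$.

For the Gaussian kernel, take an interior point $x_0$ and let $\sigma$ be uniform on $\{x_0-r,x_0+r\}$. Its potential is $(1+e^{-4r^2})/2=1-2r^2+O(r^4)$ on its support and $e^{-r^2}=1-r^2+O(r^4)$ at $x_0$. So $\sigma$ overshoots for small $r$, and Lemma 4.7 applies. ∎

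### 5.2 Radial kernels in two or more dimensions

Let $k(x,x')=\kappa(|x-x'|)$ on $\mathbb R^d$, where $d\ge2$, $\kappa(0)=1$ and $\kappa(r)\to0$ as $r\to\infty$. Assume that $k$ is universal on every closed ball. This covers the Gaussian, Laplace, Matérn and inverse multiquadric kernels with any fixed bandwidth. By (2.2), the machine does not depend on which ball containing the data is taken as $\mathcal X$.

The next lemma is an elementary counterpart of the classical fact that isotropic Lévy processes in the plane do not hit points.

**Lemma 5.2.** *There is a circle centered at the origin whose uniform distribution $\sigma$ satisfies $U^\sigma(0)>\|U^\sigma\|^2>0$.*

*Proof.* Let $\xi=\ln|1-e^{i\theta}|$, with $\theta$ uniform on $[0,2\pi]$. This variable is integrable and non-degenerate, and has mean zero. For the circle of radius $r$ we have $U^\sigma(0)=\kappa(r)$ and $\|U^\sigma\|^2=\mathbb E\,\kappa(re^\xi)$.

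Suppose that $\kappa(r)\le\mathbb E\,\kappa(re^\xi)$ for all $r>0$. If $\xi_1,\xi_2,\dots$ are independent copies of $\xi$, then $\kappa(e^{\xi_1+\dots+\xi_n})$ is a bounded submartingale, so it converges almost surely. However, a non-degenerate mean-zero random walk almost surely has limit superior $+\infty$ and limit inferior $-\infty$ (Chung and Fuchs, 1951). The submartingale thus has both $0$ and $1$ as limit points, a contradiction.

Hence $U^\sigma(0)>\|U^\sigma\|^2$ for some radius. This also implies $U^\sigma\ne0$. ∎

**Theorem 5.3.** *For every $K\ge3$, some compactly supported separated distribution defeats $k$ by an amount $c_K>0$. The distribution can be chosen so that $X$ has a smooth density, every class has positive probability, and*
$$c_K\ge1-A/K,$$
*where $A$ depends only on $\kappa$.*

*Proof.* By Lemma 4.6, it suffices to construct finitely supported distributions that use every class and trap enough mass. Take the circle of Lemma 5.2, and write $\rho=U^\sigma(0)$ and $E=\|U^\sigma\|^2$.

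Let $\sigma_2$ be uniform on the points of the circle with angles $2\pi l/N$, and let $\sigma_1$ be uniform on those with angles $2\pi(l\pm\frac14)/N$, for $l=1,\dots,N$. Put $E_{ij}=\langle U^{\sigma_i},U^{\sigma_j}\rangle$. The dihedral group of the $N$-gon acts transitively on each support, so $U^{\sigma_j}=E_{ij}$ on $\operatorname{supp}\sigma_i$. Also, $U^{\sigma_j}(0)=\rho$, and $E_{ij}\to E$ as $N\to\infty$. Since $\sigma_1$ is the average of two distinct rotations of $\sigma_2$, strict convexity of the squared norm gives $E_{11}<E_{22}$.

*Failure for every $K\ge3$.* Let $\mu=a_1\sigma_1\otimes\delta_1+a_2\sigma_2\otimes\delta_2$, where
$$a_1=(K-1)E_{22}+E_{12},\qquad a_2=(K-1)E_{11}+E_{12}.$$
By (3.1), $m_\mu$ has the same margin at all atoms of $\mu$, namely
$$\gamma=\frac{(K-1)^2E_{11}E_{22}-E_{12}^2}{K}.$$
At the center,
$$m_{\mu,2}(0)=\rho\Big(a_2-\frac{a_1+a_2}K\Big),\qquad m_{\mu,1}(0)-m_{\mu,2}(0)=\rho\,(a_1-a_2)>0 .$$
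As $N\to\infty$, we have $a_i\to KE$, $\gamma\to(K-2)E^2$ and $m_{\mu,2}(0)\to(K-2)\rho E$. Since $\rho>E$, we can fix $N$ so that $a_2>0$ and $m_{\mu,2}(0)>\gamma>0$.

Add an atom of mass $\eta$ at $(0,2)$. For each $j\ge3$, add an atom of class $j$ and mass $\gamma K/(K-1)$, at distance at least $1/\eta$ from all other atoms. As $\eta\downarrow0$, the margin at $(0,2)$ tends to a value above $\gamma$, and all other margins tend to $\gamma$. Thus the normalized measure $Q$ has $\Gamma(Q)\to0$, while $m_{Q,1}(0)-m_{Q,2}(0)$ has a positive limit. So $Q$ traps $(0,2)$ for small $\eta$.

*The bound for large $K$.* Now choose $N$, independently of $K$, so that $E'=E_{22}<\rho$. Choose an integer $G\ge2$ with
$$\frac{\rho}{E'}\Big(1-\frac{1-\rho}{G}\Big)>1 . \tag{5.1}$$
Split the classes into $G$ groups whose sizes differ by at most one. For a group of $M+1$ classes, give one class the measure $a\sigma_2$, and give each of the others a unit mass at the center. For this cluster alone, the margins on the polygon and at the center are
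$$aE'-\frac{aE'+M\rho}K\qquad\text{and}\qquad1-\frac{a\rho+M}K .$$
They are equal when
$$a=\frac{1-M(1-\rho)/K}{E'+(\rho-E')/K}.$$
As $K\to\infty$, we have $M/K\to1/G$, so $a$ has a finite positive limit and the common margin tends to $1-1/G>0$. At the center, the score of the polygon's class exceeds that of each central class by $a\rho-1$. This has a positive limit by (5.1).

Fix a large $K$, and scale the mass of each cluster so that its common margin is one. Translate the clusters away from one another, and let $Q$ be their normalized sum. As the distances grow, $\Gamma(Q)\to0$, while the score differences at the centers have positive limits. Hence $Q$ eventually traps all central atoms. These carry a fraction $M/(M+a)=1-O(1/K)$ of each cluster. Enlarging $A$ covers the finitely many remaining values of $K$. ∎

Thus the Laplace kernel learns every separated problem on the line, yet in the plane its accuracy can be within a constant factor of random guessing.

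### 5.3 Distance weighted discrimination

Distance weighted discrimination uses $\varphi(-t)=1-t$ for $t\le\frac12$ and $\varphi(-t)=1/(4t)$ otherwise. This function is admissible, but no choice of kernel compensates for its tail.

**Corollary 5.4.** *Assume that $\mathcal X$ has no isolated points, and use this $\varphi$. For every universal kernel and every $K\ge3$, some separated distribution satisfies*
$$\liminf_{n\to\infty}\ \inf_{\lambda>0}R(f\circ h_{P_n,\lambda})>0\quad\text{almost surely.}$$

*Proof.* For $t>0$ we have $w(t)=\min\{1,1/(4t^2)\}$, so $0<w(t/2)\le4w(t)$. As $t$ ranges over $(0,\infty)$, so does $b\,w(t)/t$. The result follows from Lemma 4.9. ∎

## 6 Conclusion

We have shown that the missing calibration function of $L^{\mathrm{ZZH}}$ reflects a real failure of kernel machines. They are not universally consistent, and on separated classes their success is decided by the maximum principle for the kernel and by the tail of the loss.

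Restricting attention to the interior of the simplex, where Theorem 3.1 applies, gives no protection at a fixed sample size. In any of our separated examples, replace each label by a uniformly random one with probability $\tau$. All conditional probabilities become positive, and every risk changes by at most $\tau$. Yet a sample of size $n$ is unchanged with probability at least $1-n\tau$.

Our analysis has limitations. The kernel is fixed, as in the binary theorem of Steinwart (2005), so the negative results do not cover a bandwidth that shrinks with $n$. They also do not cover unpenalized offsets, which some implementations use. For a general kernel, the necessity of Condition 1 is proved using many classes, and we have not characterized the kernels that succeed for a single given $K$. Finally, it would be interesting to know whether the Laplace kernel on the line is consistent for noisy problems when $X$ has no atoms.

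## References

Ávila Pires, B. and Szepesvári, C. (2016). Multiclass classification calibration functions. arXiv:1609.06385.

Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. (2022). Multi-class H-consistency bounds. In *Advances in Neural Information Processing Systems*, volume 35.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156.

Bennett, K. P. and Bredensteiner, E. J. (2000). Duality and geometry in SVM classifiers. In *International Conference on Machine Learning*.

Beurling, A. and Deny, J. (1959). Dirichlet spaces. *Proceedings of the National Academy of Sciences*, 45:208–215.

Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. *Memoirs of the American Mathematical Society*, 6.

Dellacherie, C., Martínez, S., and San Martín, J. (2014). *Inverse M-Matrices and Ultrametric Matrices*. Springer.

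Doğan, Ü., Glasmachers, T., and Igel, C. (2016). A unified view on multi-class support vector classification. *Journal of Machine Learning Research*, 17(45):1–32.

Hsu, D., Muthukumar, V., and Xu, J. (2021). On the proliferation of support vectors in high dimensions. In *International Conference on Artificial Intelligence and Statistics*.

Mao, A., Mohri, M., and Zhong, Y. (2024). A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968.

Mukherjee, I. and Schapire, R. E. (2013). A theory of multiclass boosting. *Journal of Machine Learning Research*, 14:437–497.

Rosset, S., Zhu, J., and Hastie, T. (2003). Margin maximizing loss functions. In *Advances in Neural Information Processing Systems*, volume 16.

Song, G., Zhang, H., and Hickernell, F. J. (2013). Reproducing kernel Banach spaces with the $\ell^1$ norm. *Applied and Computational Harmonic Analysis*, 34(1):96–116.

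Steinwart, I. (2005). Consistency of support vector machines and other regularized kernel classifiers. *IEEE Transactions on Information Theory*, 51(1):128–142.

Steinwart, I. (2007). How to compare different loss functions and their risks. *Constructive Approximation*, 26(2):225–287.

Tewari, A. and Bartlett, P. L. (2007). On the consistency of multiclass classification methods. *Journal of Machine Learning Research*, 8:1007–1025.

Wang, B. and Zou, H. (2019). A multicategory kernel distance weighted discrimination method for multiclass classification. *Technometrics*, 61(3):396–408.

Wang, Y. and Scott, C. (2023). On classification-calibration of Gamma-Phi losses. In *Conference on Learning Theory*.

Zhang, C. and Liu, Y. (2014). Multicategory angle-based large-margin classification. *Biometrika*, 101(3):625–640.

Zhu, J., Zou, H., Rosset, S., and Hastie, T. (2009). Multi-class AdaBoost. *Statistics and Its Interface*, 2(3):349–360.

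Zou, H., Zhu, J., and Hastie, T. (2008). New multicategory boosting algorithms based on multicategory Fisher-consistent losses. *Annals of Applied Statistics*, 2(4):1290–1306.

## A Proofs

*Proof of Lemma 3.2.* The map $Q\mapsto\|m_Q\|^2$ is weakly continuous on the weakly compact set of distributions on $C$, so it has a minimizer $Q_C$. Write $m=m_{Q_C}$. If $h[z]>0$ on $C$, then $\langle h,m\rangle>0$, so $m\ne0$.

Moving mass toward any $z\in C$ cannot decrease the norm, which gives $m[z]\ge\|m\|^2$. The two sides have the same $Q_C$-average, so by continuity they agree on $\operatorname{supp}Q_C$. Finally, if $h[z]\ge1$ on $C$, then $\langle h,u_C\rangle\ge1/\|m\|^2=\|u_C\|^2$, which is (3.2). ∎

*Proof of Theorem 4.1.* After exchanging the points and rescaling $k$, we may assume that $k(x,x)=1$, $k(x',x')=\nu$ and $k(x,x')=\rho$, where $0<\rho^2<\nu\le1$. Let $i=1$ if $\rho>0$, and $i=2$ if $\rho<0$. Put $b=(1-2/K)(1-\rho^2/\nu)>0$, and choose $0<\eta<\min\{b,|\rho|\}$ so small that
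$$(1-|\rho|)(b-\eta)>\eta/|\rho| . \tag{A.1}$$

Consider the distributions $Q$ whose atoms are $(x,1)$, $(x,2)$, $(x',i)$ and $(x',3),\dots,(x',K)$. Require that $(x',i)$ is strictly the heaviest atom and that
$$Q(x,1)<Q(x,2)<(1+\eta)\,Q(x,1).$$
These conditions define a non-empty open set of mass vectors. If $P$ belongs to it, then almost surely so does $P_n$ for all large $n$. It suffices to show that $h=h_{Q,\lambda}$ has $h_1(x)>h_2(x)$ for all such $Q$ and all $\varphi$ and $\lambda$. The excess risk is then at least $P(x,2)-P(x,1)$.

Let $\alpha_j=Q(x,j)w(h_j(x))/\lambda$ and $\beta_j=Q(x',j)w(h_j(x'))/\lambda$, and let $\alpha$ and $\beta$ be their respective sums over $j$. By (2.2),
$$h_j(x)=\alpha_j+\rho\beta_j-\frac{\alpha+\rho\beta}K,\qquad h_j(x')=\rho\alpha_j+\nu\beta_j-\frac{\rho\alpha+\nu\beta}K .$$

Suppose that $h_2(x)\ge h_1(x)$, that is, $\alpha_2\ge\alpha_1+|\rho|\beta_i$. Monotonicity of $w$ gives $\alpha_2\le(1+\eta)\alpha_1$, so
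$$\beta_i\le\eta\alpha_1/|\rho| . \tag{A.2}$$
Let $j\ge3$. If $h_j(x')\ge h_i(x')$, then $\beta_j\le\beta_i$ by monotonicity of $w$. Otherwise, $\nu\beta_j<\nu\beta_i+\rho\alpha_i$. In both cases,
$$\beta_j\le\beta_i+\max\{\rho,0\}\,\alpha_1/\nu . \tag{A.3}$$
If $\alpha_1=0$, then all coefficients vanish and $h=0$, which gives $\alpha_1=Q(x,1)w(0)/\lambda>0$. So $\alpha_1>0$.

We have $\rho\beta_1\ge0$ and $\alpha\le(2+\eta)\alpha_1$. By (A.2) and (A.3), $\rho\beta\le\big((K-1)\eta+(K-2)\rho^2/\nu\big)\alpha_1$. Therefore
$$h_2(x)\ge h_1(x)\ge(b-\eta)\,\alpha_1>0 .$$
For either sign of $\rho$, it follows that $\rho h_i(x)\le|\rho|h_1(x)$. Hence
$$h_i(x')=\rho h_i(x)+(\nu-\rho^2)\Big(\beta_i-\frac\beta K\Big)\le|\rho|\,h_1(x)+\beta_i<h_1(x),$$
where the last step uses (A.1) and (A.2). Since $(x',i)$ is the heaviest atom, monotonicity of $w$ now gives $\beta_i\ge\alpha_1$. This contradicts (A.2), because $\eta<|\rho|$. ∎

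*Proof of Lemma 4.4.* Write $u=u_C$, $\gamma=1/\|u\|$, $h_n=h_{Q_n,\lambda_n}$ and $r_n=\|h_n\|$. Every distribution $Q$ on $C$ has $\|m_Q\|\ge\gamma$, so (2.2) shows that $r_n>0$. Let $v_n=h_n/r_n$.

Consider any subsequence along which $v_n$ converges weakly to some $v$ and $r_n\to r\in[0,\infty]$. The convergence of $v_n$ is then uniform, because $\Phi(\mathcal Z)$ is compact. It suffices to prove that $v[z]\ge\gamma$ on $C$. Since $\|v\|\le1$, (3.2) will then give $v=\gamma u$.

Suppose otherwise, and choose $0<b_1<b_2<\gamma$ with $\min_{z\in C}v[z]<b_1$. By uniform convergence and the portmanteau theorem, there is $q>0$ such that $Q_n\{v_n[z]<b_1\}\ge q$ for large $n$. Let $a_n=\int w(h_n[z])\,dQ_n$, which is positive by (2.2). Pairing (2.2) with $u$ gives $a_n\le\lambda_n\langle h_n,u\rangle$, so
$$q\,w(b_1r_n)\le a_n\le\lambda_nr_n/\gamma . \tag{A.4}$$

Let $\pi_n$ have density $w(h_n[z])/a_n$ with respect to $Q_n$. By (2.2), $v_n=m_{\pi_n}/\|m_{\pi_n}\|$. Since $v_n[z]\le1$,
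$$\gamma\le\|m_{\pi_n}\|=\int v_n[z]\,d\pi_n\le b_2+\pi_n\{v_n[z]>b_2\}\le b_2+\frac{w(b_2r_n)}{a_n}.$$
Consequently, for large $n$,
$$w(b_2r_n)>0\qquad\text{and}\qquad w(b_2r_n)\ge q(\gamma-b_2)\,w(b_1r_n). \tag{A.5}$$

If $r=\infty$, then (A.5) contradicts Condition 2. If $r<\infty$, then (A.4) gives $w(b_1r)=0$, so $r>0$. In that case $b_2r_n>b_1r$ eventually, so $w(b_2r_n)=0$, which again contradicts (A.5). ∎

*Proof of Lemma 4.9.* Fix $x_1$. For $x_2\ne x_1$, let $C=\{(x_1,1),(x_2,2)\}$ and $u=u_C$. When $x_2$ is near $x_1$, the score function $2k_{x_1}(e_1+e_2-2e_3)/k(x_1,x_1)$ has margin at least one on $C$. So $\|u\|$ stays bounded as $x_2\to x_1$. At both points, $u_1$ and $u_2$ are at least $1-\|u\|\,\|k_{x_1}-k_{x_2}\|$. Fix $x_2$ so that this bound exceeds $c$.

The function $u_1-u_2$ is a non-zero element of $H_{\{x_1,x_2\}}$, so it is non-zero at $x_1$ or at $x_2$. Near that point we can choose $x_0\notin\{x_1,x_2\}$ and $y_0\in\{1,2\}$ with
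$$c<u_{y_0}(x_0)<u_{3-y_0}(x_0).$$
Let $P=(1-\eta)Q_C+\eta\delta_{(x_0,y_0)}$, which is separated, and let $b=1/\|u\|^2$.

Take $t$ and $\lambda$ as in the statement. By Lemma 3.2,
$$\lambda tu=w(t)\,m_{Q_C}=\int w(tu[z])\,\Phi(z)\,dQ_C .$$
The gradient of the regularized empirical risk at $tu$ is therefore $\int w(tu[z])\,\Phi(z)\,d(Q_C-P_n)$. Since $u[z]>c$ on $\operatorname{supp}P$, its norm is at most $Dw(t)\|P_n-Q_C\|_1$, where $\|\cdot\|_1$ is the $\ell^1$ norm of the mass vector. Almost surely, $\|P_n-Q_C\|_1\le3\eta$ for all large $n$. The objective is $\lambda$-strongly convex, so
$$\Big\|\frac{h_{P_n,\lambda}}t-u\Big\|\le\frac{3\eta D\,w(t)}{\lambda t}=3\eta D\|u\|^2 .$$
If $\eta$ is small enough, independently of $t$, then (2.1) shows that $(x_0,y_0)$ is misclassified. The risk is then at least $\eta$. ∎
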